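# STOCHASTIC DAMPING HAMILTONIAN SYSTEMS UNDER ONE-BIT OBSERVATION. IDENTIFICATION FROM ZERO CROSSINGS UNDER ANALYTICITY ASSUMPTIONS.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic damping Hamiltonian system with unit noise, of which only the sign of one position coordinate is observed. For a single oscillator, the stationary law of this sign determines the drift and the invariant density among real analytic drifts. The same holds among drifts $-c(x)y-V'(x)$ with $c$ and $V$ smooth, and analytic only near the observed level. For $d\ge2$ particles, we consider analytic confining systems whose damping matrix is independent of the velocity up to a rapidly decaying term. Almost every such system is determined, up to a rigid motion of the hidden coordinates, among all analytic systems with at most $d$ particles. Throughout, derivatives of drifts grow at most polynomially and invariant laws have all moments. On compact classes we deduce consistent estimators from one-bit samples with vanishing step and growing horizon. No rate is obtained.

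*MSC 2020:* 62M05, 62G07, 60H10, 16R10.

*Keywords:* hypoelliptic diffusion, level crossings, partial observations, identifiability, polynomial identities.

## 1. INTRODUCTION.

Consider $d$ particles whose positions and velocities $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ solve
$$dX_t=Y_t\,dt,\qquad dY_t=dW_t+b(X_t,Y_t)\,dt. \tag{1.1}$$
The main example is $b(x,y)=-c(x,y)y-\nabla V(x)$, with a damping matrix $c$ and a potential $V$. The invariant density $p_s$ is in general not explicit.

Cattiaux, León and Prieur (2014a) estimate $p_s$ when the velocities are hidden, and they treat the drift and the noise in (2014b, 2016). Adaptive estimators are due to Comte, Prieur and Samson (2017). Rates for continuous records are due to Delattre, Gloter and Yoshida (2020) and Dexheimer and Strauch (2022). In these works every position is recorded, so that differentiation restores the whole state in the limit.

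Crossings also appear in the program of Cattiaux et al. (2014a), and Rice's formula expresses their mean number through $p_s$. We ask the converse question. Suppose that a detector only reports on which side of the origin the first particle lies, that is, its upcrossing and downcrossing times. Can one recover $b$ and $p_s$?

Our answers are Theorems 3.1 and 3.2. Under the growth and moment conditions of Definition 2.1, they say the following.

* For $d=1$ the answer is yes among analytic drifts, without exception.
* For $d=1$ it is also yes among drifts $-c(x)y-V'(x)$ with $c,V$ analytic near $0$ and only smooth elsewhere. Here the distant values of $c$ and $V$ are not obtained by analytic continuation of $c$ and $V$.
* For $d\ge2$ it is yes for almost every analytic confining system whose damping is a function of $x$ plus a Schwartz function. The competitors are all analytic systems with at most $d$ particles. No reversibility or interaction structure is imposed on them.

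Some restriction is needed in the last statement, since it fails for linear systems (Section 8).

Let us recall the closest results. For stationary Gaussian processes, the sign determines the correlation function (Van Vleck and Middleton (1966)). For scalar diffusions without inertia, related inverse problems are solved by Sturm–Liouville theory; see Kotani and Watanabe (1982) and Bal and Chou (2004). There each visit to the level is a renewal time, whereas in (1.1) each crossing carries a hidden velocity. Reconstruction from a generic real-valued signal goes back to Takens (1981) and Sauer, Yorke and Casdagli (1991), and a stochastic version based on delay vectors is proposed by Garcia et al. (2026). For diffusions with a hidden noisy coordinate, Browning et al. (2025) treat linear models and some planar polynomial ones. We know of no earlier identification theorem for nonlinear systems (1.1) from their crossings.

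The proofs have two main ingredients. The first is Theorem 4.1, on the sign of integrated Brownian motion. Two close zeros force both position and velocity to vanish, which restores a renewal structure. It follows that the crossings determine local averages of all noncommutative polynomials in the generator and the observed coordinate.

The second ingredient converts these operators into functions of the hidden state. We show that Regev's polynomial for $d\times d$ matrices, evaluated on first order operators in $d-1$ variables, is a multiplication operator. The idea of recovering functions from vector fields through alternating polynomials is due to Razmyslov (1994).

Section 2 presents the model and Section 3 the main results. The proofs occupy Sections 4 to 6. Section 7 deals with estimation and Section 8 with examples.

## 2. THE MODEL AND ITS PROPERTIES.

Let $\mathcal S$ be the Schwartz space, and $\mathcal T$ the space of smooth functions all of whose derivatives grow at most polynomially. We write $\partial_j=\partial/\partial y_j$ and
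$$L=\tfrac12\Delta_y+y\cdot\nabla_x+b\cdot\nabla_y .$$

**Definition 2.1.** A *system with $d$ particles* is a drift $b\in\mathcal T$ for which (1.1) does not explode and has an invariant probability $\mu$ with finite moments of all orders.

**2.1. Long time behavior.** The usual sufficient condition is the following.

**Hypothesis $\mathcal H$.** We have $b=-c(x,y)y-\nabla V(x)$ with $c,V\in\mathcal T$, and:

(i) $V$ is bounded below and $x\cdot\nabla V(x)/|x|\to+\infty$ as $|x|\to\infty$;

(ii) $c$ is bounded, and its symmetric part is uniformly positive definite for large $|x|$ and all $y$.

Under $\mathcal H$, $b$ is a system, and there are $\kappa>0$ and a finite function $\Psi\in\mathbb L^1(\mu)$ such that
$$\|P_t(z,\cdot)-\mu\|_{TV}\le\Psi(z)e^{-\kappa t}. \tag{2.1}$$
See Wu (2001), Theorem 3.1 and Remark 3.2, and Cattiaux et al. (2014a), Section 2.1.

**2.2. Regularity of the invariant density.**

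**Lemma 2.2.** *For every system, $\mu$ is unique and has an everywhere positive density $p_s\in\mathcal S$.*

*Proof.* Suppose that $\varphi\mu$ belongs to the Sobolev space $H^r$ for all $\varphi\in\mathcal T$. This is true for $r<-d$. Stationarity gives
$$(1+y\cdot\nabla_x-\tfrac12\Delta_y)(\varphi\mu)=f:=\varphi_0\mu+\textstyle\sum_j\partial_j(\varphi_j\mu),\qquad\varphi_j\in\mathcal T.$$
Hence $\varphi\mu=\int_0^\infty e^{-t}S_tf\,dt$, where
$$\widehat{S_tf}(\xi,\eta)=\exp\Big(-\tfrac12\int_0^t|\eta+u\xi|^2du\Big)\hat f(\xi,\eta+t\xi).$$
The integral in the exponent dominates a multiple of $t|\eta|^2+t|\eta+t\xi|^2+t^3|\xi|^2$. So $S_t$ and $S_t\partial_j$ map $H^r$ to $H^{r+1/4}$, with norms that are $O(t^{-7/8})$ near $0$ and polynomially bounded at infinity. Thus $\varphi\mu\in H^{r+1/4}$, and iteration gives $p_s\in\mathcal S$.

Any invariant probability has a smooth density by Hörmander's theorem. By the maximum principle of Bony (1969), the zero set of this density is stable under translations in $y$ and under the flow of $-y\cdot\nabla_x-b\cdot\nabla_y$. It is therefore empty. Two invariant probabilities are thus never singular, and uniqueness follows. $\square$

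## 3. IDENTIFICATION FROM THE ZERO CROSSINGS. MAIN RESULTS.

The *crossing law* of a system is the family of finite dimensional distributions of $(\operatorname{sgn}X^1_t)_{t\ge0}$ when $Z_0\sim\mu$. Objects attached to a second system carry a tilde.

**Theorem 3.1.** *Let $b$ and $\tilde b$ be systems with one particle and the same crossing law.*

(i) *The drifts $b,\tilde b$ have the same Taylor series at $(0,0)$, and so do $p_s,\tilde p_s$.*

(ii) *If both drifts are real analytic, then $b=\tilde b$ and $p_s=\tilde p_s$.*

(iii) *The conclusion of* (ii) *also holds if both drifts have the form $-c(x)y-V'(x)$, with $c$ and $V$ real analytic in some neighborhood of $0$.*

Two systems are *congruent* if one is the image of the other under a map
$$g(x,y)=(Ox+a,\,Oy),\qquad O\text{ orthogonal},\quad (Ox+a)_1=x_1. \tag{3.1}$$
No observation of $X^1$ distinguishes congruent systems.

**Theorem 3.2.** *For each $d\ge2$ there is an integer $N_d$ with the following property. Let $b$ satisfy $\mathcal H$, with $c$ and $V$ real analytic and*
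$$c(x,y)=c_0(x)+c_1(x,y),\qquad c_1\in\mathcal S. \tag{3.2}$$
*For a polynomial map $P:\mathbb R^{2d}\to\mathbb R^d$ of degree at most $N_d$, put $b_P=b-y_1e^{-|z|^2}P(z)$. Then, for Lebesgue almost every $P$, every real analytic system with at most $d$ particles and the same crossing law as $b_P$ is congruent to $b_P$.*

**Remark 3.3.** The perturbation adds a Schwartz function to the first column of $c$, so $b_P$ satisfies the same assumptions as $b$. The conclusion is thus prevalent in this class, in the sense of Sauer et al. (1991). The competitor need satisfy neither $\mathcal H$ nor (3.2). The bound on its size cannot be dropped, since one may always add independent particles. In particular, the crossings determine $d$ as the least number of particles in an analytic system producing them.

**Remark 3.4.** If the noise is $\sigma\,dW$ with $\sigma>0$, then $Z/\sigma$ has unit noise and the same signs. Taking $\sigma=1$ only fixes the unit of length, which signs cannot reveal.

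## 4. A COMPLETENESS THEOREM FOR THE SIGN OF INTEGRATED BROWNIAN MOTION.

Let $\mathbb M$ be the $\sigma$-finite law on $C^1[0,1]$ of
$$\xi_t=x+yt+\int_0^tB_u\,du,$$
where $(x,y)$ has Lebesgue distribution and $B$ is a real Brownian motion. Put $\zeta=(\xi,\dot\xi)$. The measure $\mathbb M$ is invariant under time reversal.

A *sign event* is a set $E=\{\eta_1\xi_{t_1}>0,\dots,\eta_n\xi_{t_n}>0\}$, where $t_1<\dots<t_n$ and the sequence $\eta_i=\pm1$ changes sign at least twice. On $E$, both $\xi$ and $\dot\xi$ vanish somewhere, so $\|\xi\|_{C^1}\le C\sup|B|$. The restriction of $\mathbb M$ to $E$ is therefore finite and has all moments.

A *letter* is a monomial $t^lx^iy^j$ with $j\ne1$ and $i+j\ge1$. For letters $q_1,\dots,q_n$ put
$$J_t(q_1,\dots,q_n)=\int_{0<t_1<\dots<t_n<t}\ \prod_{k=1}^nq_k(t_k,\zeta_{t_k})\,dt_k ,$$
with $J_t=1$ if $n=0$. Let $\mathcal A$ be the linear span of the functionals $\zeta_0^\alpha\,J_1(q_1,\dots,q_n)\,\zeta_1^\beta$, where $\alpha,\beta$ are multi-indices. They are continuous on $C^1$, with polynomial growth.

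**Theorem 4.1.** *The space $\mathcal A$ contains every product of a polynomial in $\zeta_0$ and an iterated Itô integral of $dt$ and $dB$ over $[0,1]$. If $F\in\mathcal A$ and $\int_EF\,d\mathbb M=0$ for every sign event $E$, then $F=0$.*

*Proof.* For the first claim, we check that the span of the processes $t^l\zeta_0^\alpha\zeta_t^\beta J_t(q_1,\dots,q_n)$ is stable under integration against $dt$ and $dB$. Let $q(t,x,y)$ be a monomial. Then $q\,dt$ is the differential of a polynomial $Q(t,\zeta_t)$ plus a combination of letters times $dt$, because $x^iy\,dt=d(x^{i+1})/(i+1)$. The same holds for $q\,dB$, by Itô's formula applied to a primitive of $q$ in $y$. Integration by parts in $\int J\,dQ$ lowers $n$, and we conclude by induction.

We turn to the second claim.

*Step 1: crossings.* Fix $0<s_1<\dots<s_n<1$ with $n\ge2$. Gaussian regression gives
$$\xi=\xi^\circ+\sum_i\xi_{s_i}\varphi_i .$$
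Here the $\varphi_i\in C^1$ are deterministic with $\varphi_i(s_k)=\delta_{ik}$, and $\xi^\circ$ is a centered Gaussian process vanishing at the $s_i$. It is independent of the vector $(\xi_{s_i})_i$, which has a bounded, continuous and positive density.

Apply the assumption to the event $\{\eta_i\xi_{s_i}<0<\eta_i\xi_{s_i+\delta}\ \forall i\}$ and substitute $\xi_{s_i}=\delta v_i$. For small $\delta$ we have $|v|\le C\|\xi^\circ\|_{C^1}$ on this event. After division by $\delta^n$, dominated convergence gives the Rice type identity
$$\mathbb E\Big[F(\xi^\circ)\prod_i(\eta_i\dot\xi^\circ_{s_i})^+\Big]=0. \tag{4.1}$$

*Step 2: pins.* Let two of the times be $s$ and $s+\delta$. Sum (4.1) over their signs and divide by $\delta$. We are now conditioning on the vanishing of $\xi_s$ and of the quotient $(\xi_{s+\delta}-\xi_s)/\delta$, which tends to $\dot\xi_s$. By the regression formula, the conditioned process converges in $C^1$, with all moments, to the one conditioned on $\zeta_s=0$.

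Since the quotient vanishes, we may subtract it from $\dot\xi_s$ and $\dot\xi_{s+\delta}$. After division by $\sqrt\delta$, these two variables are Wiener integrals of functions supported in $[s,s+\delta]$. Their unconditioned joint law is nondegenerate and does not depend on $\delta$, and their integrands tend weakly to $0$ in $\mathbb L^2$. In the limit they are thus unaffected by the conditioning and independent of the path. So the weight $|\dot\xi_s\dot\xi_{s+\delta}|/\delta$ contributes only a positive constant. Several pairs can be treated at once.

Call *experiment* a probability law obtained as follows. Condition on $\zeta=0$ at finitely many times (the *pins*, at least one), and on $\xi=0$ at finitely many other times $s_i$. Then weight by $\prod_i(\eta_i\dot\xi_{s_i})^+$ and normalize. We have shown that $F$ has mean zero in every experiment. Moreover, pieces of path separated by a pin are independent.

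*Step 3: a piece between two pins.* Let $I$ be an interval pinned at both ends. We claim that $1$ and the functionals $\int_Iq\,dt$, for distinct letters $q$, are linearly independent as functions of the experiment on $I$.

Suppose that $C+\int_Iq\,dt$ always has mean zero, where $q$ is now a combination of letters. Between pins at distance $\lambda$, $\zeta$ is $O(\sqrt\lambda)$ in every $\mathbb L^r$, and $q(t,0,0)=0$. A fine grid of pins therefore gives $C=0$. A fine grid outside $[a,a+\lambda]\subset I$ then shows that $\int_a^{a+\lambda}q\,dt$ has mean zero in every experiment pinned at $a$ and $a+\lambda$.

Assume $q\neq0$. Give $x^iy^j$ the weight $3i+j$, and let $k$ be the least weight occurring in $q$. Choose $a$ such that the part $q_0$ of weight $k$ of $q(a,\cdot)$ is nonzero. By scaling, as $\lambda\to0$, we find that $\int_0^1q_0(\zeta_t)dt$ has mean zero in the experiment with pins at $0$ and $1$ and one upcrossing at $s$.

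The velocity $y>0$ at this crossing has density proportional to $y\exp(-2y^2/(s(1-s)))$. Its moment of order $m$ is $\gamma_m(s(1-s))^{m/2}$, with $\gamma_m>0$. Given $y$, the mean of $\int_0^sq_0\,dt$ has the form $\sum_{m\le k}a_my^ms^{1+(k-m)/2}$, and similarly on $[s,1]$. Therefore
$$s^{1+k/2}\sum_{m\le k}\gamma_ma_m(1-s)^{m/2}+(1-s)^{1+k/2}\sum_{m\le k}\gamma_ma'_ms^{m/2}=0\qquad(0<s<1).$$
Letting $s\to1$ gives successively $a_0=\dots=a_k=0$.

The path from $(0,0)$ to $(0,y)$ in unit time is $y\psi(t)$ plus a bridge not depending on $y$, where $\psi(t)=t^3-t^2$. Let $x^iy^j$ be the monomial of $q_0$ with the largest $i+j$; it is unique since $3i+j=k$. Then $a_{i+j}$ is a nonzero multiple of $\int_0^1\psi^i\dot\psi^j\,dt$.

This integral is nonzero for even $j$, since $\psi<0$ on $(0,1)$. Let $j\ge3$ be odd. For $\min\psi<x<0$, the equation $\psi=x$ has three roots $t_0<0<t_1<t_2<1$, and
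$$|\dot\psi(t_2)|=(t_2-t_1)(t_2-t_0)>(t_2-t_1)(t_1-t_0)=|\dot\psi(t_1)|.$$
The integral equals $\int_{\min\psi}^0x^i\big(|\dot\psi(t_2)|^{j-1}-|\dot\psi(t_1)|^{j-1}\big)dx$, which is again nonzero. Since $j\neq1$, we have a contradiction.

*Step 4: the end pieces.* On an interval $[a,1]$ pinned at $a$, the monomials $\zeta_1^\beta$ are linearly independent in the same sense. Indeed, suppose that a polynomial $Q(\zeta_1)$ always has mean zero. The polynomial $u(t,z)=\mathbb E[Q(\zeta_1)\mid\zeta_t=z]$ solves
$$\partial_tu+y\partial_xu+\tfrac12\partial_y^2u=0 .$$
A pin at $s-\lambda$ and an upcrossing at $s$ give $\int_0^\infty ye^{-2y^2/\lambda}u(s,0,y)\,dy=0$ for all small $\lambda$. So $u$ vanishes on $\{x=0\}$. By the equation, so do all its derivatives in $x$, and $Q=0$. Time reversal gives the same statement for $\zeta_0^\alpha$ on $[0,a]$.

*Step 5: conclusion.* Suppose $F\neq0$. In an expansion of $F$, choose a term $\zeta_0^\alpha J_1(q_1,\dots,q_n)\zeta_1^\beta$ with nonzero coefficient and maximal $n$. Cut $[0,1]$ by pins into intervals $I_0,\dots,I_{n+1}$.

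By Step 3, for $1\le k\le n$ there is a linear combination $\nu_k$ of experiments on $I_k$ with total mass zero, which gives the value $1$ to $\int_{I_k}q_k\,dt$ and $0$ to the integrals of the other letters occurring in $F$. By Step 4, there are $\nu_0$ and $\nu_{n+1}$ that select $\zeta_0^\alpha$ and $\zeta_1^\beta$ among the monomials occurring in $F$. By Step 2, $F$ has integral zero under $\nu_0\otimes\dots\otimes\nu_{n+1}$.

Split each iterated integral according to the intervals containing its time variables. A part with no variable in some $I_k$, $1\le k\le n$, integrates to zero. By maximality of $n$, each remaining part has exactly one variable in each of these intervals and none elsewhere. The integral of $F$ is therefore the chosen coefficient, a contradiction. $\square$

## 5. PROOF OF THEOREM 3.1.

**5.1. What the crossings determine.** In this subsection $d$ is arbitrary. Write $z^1=(x_1,y_1)$, and $\hat z$ for the other coordinates. A *word* is a noncommutative polynomial in $L$ and in multiplication by $x_1$. It defines an operator on $\mathcal T$ in each system. For instance,
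$$[L,x_1]=y_1,\qquad[L,y_1]=D_1,\qquad\text{where }D_j=\partial_j+b_j .$$
Such commutators are familiar in filtering theory (Brockett and Clark (1980)). For a word $U$ define
$$\Omega(U)(z^1)=\int p_s(z)\,(U1)(z)\,d\hat z .$$
By Lemma 2.2 this is a Schwartz function on $\mathbb R^2$.

**Proposition 5.1.** *If two systems, of any sizes, have the same crossing law, then $\Omega(U)$ and $\tilde\Omega(U)$ have the same Taylor series at $0$ for every word $U$.*

*Proof.* Let $\mathbb P^0$ be the law of (1.1) with zero drift and $Z_0\sim\mu$. Put $G_t=\exp(\int_0^tb\cdot dW-\frac12\int_0^t|b|^2du)$. With $D_0=L$ and $W^0_t=t$, Itô's formula reads
$$d\big(G_tf(Z_t)\big)=\sum_{j=0}^dG_t\,(D_jf)(Z_t)\,dW^j_t .$$
For a sequence $w=(w_1,\dots,w_n)$ put $D_w=D_{w_1}\cdots D_{w_n}$ and
$$I_w(t)=\int_{0<t_1<\dots<t_n<t}dW^{w_1}_{t_1}\cdots dW^{w_n}_{t_n}.$$
Iterating from $f=1$, as in the Itô–Taylor formula (Kloeden and Platen (1992)), we get
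$$G_t=\sum_{|w|<m}(D_w1)(Z_0)\,I_w(t)+R_m(t). \tag{5.1}$$
Here $R_m$ is a finite sum of $m$-fold integrals of processes $Gf(Z)$ with $f\in\mathcal T$.

Let $\tau$ be the first time at which $G=2$. Under $\mathbb P^0$, the moments of $Z_t$ are bounded on $[0,1]$. So on $\{\tau>t\}$, $R_m(t)$ agrees with a variable of $\mathbb L^2$ norm $O(t^{m/2})$. Burkholder's inequality gives $\mathbb P^0(\tau\le t)=O(t^r)$ for every $r$. By Girsanov's theorem, the stationary law has density $G_t$ on $\{\tau>t\}$, and it gives mass $2\mathbb P^0(\tau\le t)$ to the complement. The sum in (5.1) is therefore the density of the stationary law on $[0,t]$, up to $O(t^{m/2})$ in total variation.

Now integrate out $\hat Z_0$ and $W^2,\dots,W^d$. Only the sequences $w$ with entries in $\{0,1\}$ remain. Take $t=\varepsilon^2$ and $\xi_u=\varepsilon^{-3}X^1_{\varepsilon^2u}$. Up to $O(\varepsilon^m)$ in total variation, the law of $\xi$ is
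$$\varepsilon^4\sum_{|w|<m}\varepsilon^{\|w\|}\,\Omega(D_w)(\varepsilon^3\xi_0,\varepsilon\dot\xi_0)\,I_w(1)\;d\mathbb M, \tag{5.2}$$
where $\|w\|$ counts ones once and zeros twice.

Let $\Omega_w^{ij}$ be the Taylor coefficient of $x_1^iy_1^j$ in $\Omega(D_w)$. For a sign event $E$ we obtain the asymptotic expansion
$$\mathbb P(\xi\in E)\sim\sum_{k\ge0}\varepsilon^{4+k}\int_EF_k\,d\mathbb M,\qquad F_k=\sum_{3i+j+\|w\|=k}\Omega^{ij}_w\,\xi_0^i\,\dot\xi_0^j\,I_w(1).$$
The left side depends only on the crossing law. Theorem 4.1 gives $F_k=\tilde F_k$.

The variables $I_w(1)$ with a given $\|w\|$ are linearly independent. Indeed, by scaling, a relation between them holds at all times, and uniqueness of the semimartingale decomposition removes the last entry of $w$ inductively. Hence $\Omega_w^{ij}=\tilde\Omega_w^{ij}$.

Finally, use the two commutators above together with $[D_1,y_1]=1$ and $[D_1,x_1]=0$. They express any word as a combination of the operators $x_1^iy_1^jD_w$, with coefficients that do not depend on the system. $\square$

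For $d=1$ we have $\Omega(1)=p_s$ and $\Omega(D_1)=p_sb$, and $p_s(0)>0$. This proves (i). Part (ii) follows by analytic continuation and uniqueness of $\mu$.

**5.2. Proof of (iii).** By (i), $c=\tilde c$ and $V'=\tilde V'$ near $0$. Put $u(T,z)=\mathbb P_z(X_T<0)$. By hypoellipticity, $u$ is smooth for $T>0$.

*Step 1: $u(T,\cdot)$ and $\tilde u(T,\cdot)$ have the same Taylor series at $0$.* For a sign event $E$, the crossing law determines
$$\mathbb P(\xi\in E,\ X_{\varepsilon^2+T}<0)=\mathbb E\big[\mathbb 1_E(\xi)\,u(T,\varepsilon^3\xi_1,\varepsilon\dot\xi_1)\big].$$
Suppose the two series differ, and let $Q$ be the part of least weight $k$ of their difference. By (5.2) and Proposition 5.1, the two probabilities differ by
$$\varepsilon^{4+k}p_s(0)\int_EQ(\zeta_1)\,d\mathbb M+o(\varepsilon^{4+k}).$$
Theorem 4.1 gives $Q=0$, a contradiction.

*Step 2: $y\mapsto u(T,0,y)$ is real analytic.* Fix $y_0$ and a large integer $n$. Let $Z$ be the process with zero drift started at $(0,y_0)$. On $[0,1/n]$ put $\ell(t)=t(1-nt)^2$ and, for complex $|\eta|\le1/4$,
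$$Z^\eta=Z+\eta(\ell,\dot\ell),\qquad\beta^\eta=b(Z^\eta)-\eta\ddot\ell .$$
The path $Z^\eta$ starts at $(0,y_0+\eta)$ and ends at $Z_{1/n}$. As long as $|W|\le1$, we have $X^\eta=O(1/n)$. So $\beta^\eta$ is defined through the holomorphic extensions of $c$ and $V'$, and $|\beta^\eta|\le Cn$. Thus
$$H_n(\eta)=\mathbb E\Big[\mathbb 1_{\{\sup_{t\le1/n}|W_t|\le1\}}\,u\big(T-\tfrac1n,Z_{1/n}\big)\exp\Big(\int_0^{1/n}\beta^\eta dW-\tfrac12\int_0^{1/n}(\beta^\eta)^2dt\Big)\Big]$$
is holomorphic. It satisfies $|H_n|\le e^{Cn}$, because $\int_0^{1/n}(\operatorname{Im}\beta^\eta)^2dt\le Cn$.

For real $\eta$, Girsanov's theorem and the bound $|\eta(1-\dot\ell)|\le1/3$ give
$$|u(T,0,y_0+\eta)-H_n(\eta)|\le\mathbb P_{(0,y_0+\eta)}\Big(\sup_{t\le1/n}|Y_t-Y_0|>\tfrac12\Big)\le Ce^{-n/C}.$$
So $H_{n+1}-H_n$ is exponentially small on the real diameter, and at most exponentially large on the disc. By the two-constants theorem it is exponentially small on a fixed smaller disc. There $H_n$ converges uniformly, which proves analyticity.

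Steps 1 and 2 give $u(T,0,y)=\tilde u(T,0,y)$ for all $T>0$ and $y\in\mathbb R$.

*Step 3: fast excursions.* Fix $v>0$, start from $(0,v/T)$, and put $\xi_t=X_{Tt}$ for $t\le1$. Then $\dot\xi_0=v$ and
$$d\dot\xi=T^{3/2}dB-\big(Tc(\xi)\dot\xi+T^2V'(\xi)\big)dt .$$
The logarithm of the density with respect to the driftless law is
$$-T^{-2}\int c(\xi)\dot\xi\,d\dot\xi-T^{-1}\int V'(\xi)\,d\dot\xi-\frac1{2T}\int\big(c(\xi)\dot\xi+TV'(\xi)\big)^2dt. \tag{5.3}$$
By Itô's formula,
$$\int c\,\dot\xi\,d\dot\xi=\big[\tfrac12c\,\dot\xi^2\big]-\tfrac12\int(c'\dot\xi^3+T^3c)\,dt,\qquad\int V'd\dot\xi=\big[V'\dot\xi\big]-\int V''\dot\xi^2dt .$$
So (5.3) is uniformly $O(T^{-2})$ as $T\to0$, until $|\dot\xi|$ reaches any fixed level. The driftless law satisfies Schilder's large deviation principle with speed $T^{-3}$ and rate $\frac12\int\ddot\xi^2$. On $\{\xi_1\le0\}$ the rate has the unique minimizer $v\phi$, where
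$$\phi(t)=\tfrac12t(1-t)(2-t).$$
Choose the fixed level so large that reaching it costs more than this minimum. It follows that, in both systems, the law of $\xi$ given $\{\xi_1<0\}$ concentrates at $v\phi$ in $C^1$.

The event $\{\xi_1<0\}$ has the same probability in both systems. For each $\delta>0$, the ratio of the two probabilities of $\{\xi_1<0,\ \|\xi-v\phi\|_{C^1}<\delta\}$ therefore tends to $1$. For small $\delta$, on this event, the log-likelihood ratio is
$$\tfrac12T^{-2}\int_0^1(\tilde c-c)'(\xi)\,\dot\xi^3\,dt+O(T^{-1}).$$
There are no boundary terms, because $\tilde c=c$ near $0$. Letting $T\to0$ and then $\delta\to0$, we get
$$\int_0^1f(v\phi)\,\dot\phi^{\,j}\,dt=0\qquad\text{for all }v>0, \tag{5.4}$$
with $f=(\tilde c-c)'$ and $j=3$.

Changing variables on the two monotone branches of $\phi$ turns (5.4) into $\int_0^{\max\phi}f(vx)K_j(x)\,dx=0$. The kernel $K_j$ is bounded, and $K_j(0+)=1-(-\frac12)^{j-1}\neq0$. Since $f$ vanishes near $0$, in logarithmic variables this is a vanishing convolution of two locally integrable functions with supports bounded on the left. By Titchmarsh's theorem one factor is zero, so $f=0$ on $(0,\infty)$. Taking $v<0$ and the complementary event treats $(-\infty,0)$. Hence $\tilde c=c$.

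The log-likelihood ratio is now $T^{-1}\int(\tilde V-V)''(\xi)\dot\xi^2dt+O(1)$. This gives (5.4) with $f=(\tilde V-V)''$ and $j=2$, and the same argument yields $\tilde V'=V'$. $\square$

## 6. PROOF OF THEOREM 3.2.

**6.1. A polynomial that removes derivatives.** Regev's polynomial in $2d^2$ variables is
$$R=\sum_{\sigma,\tau\in\mathfrak S_{d^2}}\operatorname{sgn}(\sigma\tau)\;S_{\sigma(1)}\,T_{\tau(1)}\;S_{\sigma(2)}S_{\sigma(3)}S_{\sigma(4)}\;T_{\tau(2)}T_{\tau(3)}T_{\tau(4)}\cdots,$$
where the successive blocks of each kind have lengths $1,3,\dots,2d-1$. It is multilinear, and alternating in the $S_i$ and in the $T_i$. Formanek (1987) proved that $R$ does not vanish identically on $d\times d$ matrices over a field of characteristic zero.

**Lemma 6.1.** *Let the arguments of $R$ be operators $v(u)\cdot\nabla_u+a(u)$ on $\mathbb R^n$, $n\le d-1$, with smooth coefficients that may depend on parameters. Then $R$ is a multiplication operator. For $n=d-1$ it is nonzero for some arguments.*

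*Proof.* By translation, it suffices to show that $(Rf)(0)=0$ whenever $f(0)=0$. By Taylor's formula and multilinearity, we may assume that $f$ is a monomial and that each argument is $u^\alpha\partial_{u_j}$ or $u^\alpha$. These operators raise the degree by $|\alpha|-1$ and $|\alpha|$ respectively.

By alternation, we may assume that the $d^2$ arguments $S_i$ are distinct. At most $n$ of them lower the degree, each by one. At most $n^2+1$ preserve it, and the others raise it. Together they raise it by at least $d^2-(n+1)^2\ge0$. The same holds for the $T_i$. So $Rf$ is zero or homogeneous of positive degree, and $(Rf)(0)=0$.

Now let $n=d-1$. Put $u_0=1$ and $\partial_{u_0}=1-u\cdot\nabla_u$. For $0\le i,j,k\le n$, the first order operator $u_i\partial_{u_j}$ maps $u_k$ to $\delta_{jk}u_i$. Thus every endomorphism of the $d$-dimensional space of affine functions is the restriction of an admissible operator. Formanek's theorem concludes. $\square$

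**6.2. Words that separate the hidden states.** Define the words $B_1=[L,D_1]$ and $B_{k+1}=[B_k,D_1]$. Put $\omega=\nabla_yb_1-\partial_1b$, a vector whose first component is zero. A direct computation gives
$$B_1=-\partial_{x_1}+\omega\cdot\nabla_y+Lb_1 ,$$
and $B_k=v_k\cdot\nabla_y+a_k$ for $k\ge2$, where
$$\begin{aligned}v_2&=-\partial_1\omega,&a_2&=-\partial_1(Lb_1)-\partial_{x_1}b_1+\omega\cdot\nabla_yb_1,\\ v_{k+1}&=-\partial_1v_k,&a_{k+1}&=-\partial_1a_k+v_k\cdot\nabla_yb_1 .\end{aligned} \tag{6.1}$$
For $k\ge2$, $B_k$ therefore differentiates only in the hidden velocities.

Put $r=2d^2$ and $N=2d+1$. Choose $N$ disjoint lists of $2d^2$ distinct integers from $2+(r+1)\mathbb N$, and substitute the corresponding $B_k$ into $R$. By Lemma 6.1, in *every* system with at most $d$ particles, these $N$ words act as multiplication by functions. We denote them by $\rho=(\rho_1,\dots,\rho_N)$. They are analytic if the drift is.

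For $b_P$ we have $\rho\in\mathcal S$. Indeed, (3.2) gives $v_k\in\mathcal S$. Each $\rho_l$ is a polynomial in derivatives of the $v_k$ and $a_k$. This polynomial vanishes when all $v_k$ do, since the arguments of $R$ then commute.

**Lemma 6.2.** *If $N_d$ is large enough, then for almost every $P$ the map $\rho$ of $b_P$ is an immersion at $0$, $\rho(0)\neq0$, and $\rho(z)\neq\rho(0)$ for all $z\neq0$.*

*Proof.* We count dimensions as in Sauer et al. (1991). Let $\mathcal J$ be the space of $r$-jets, at a point of $\mathbb R^{2d}$, of $2d^2$ first order operators in $y_2,\dots,y_d$. The value of $R1$ is a polynomial $\pi$ on $\mathcal J$. Its derivative along a unit vector $e$ is a polynomial $\pi_e$, linear in $e$.

By Lemma 6.1, $\pi$ is not constant. Multiplying the operators found in its proof by a cutoff function makes $R1$ nonzero with compact support. Hence no $\pi_e$ is the zero polynomial.

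We claim that, for $z\ne0$, the map sending $P$ to the jets of the chosen $B_k$ at $0$ and at $z$ is a submersion into $\mathcal J^N\times\mathcal J^N$. Let $\partial^\beta$ denote derivatives in the variables other than $y_1$. Give $\partial_1^m\partial^\beta b_j$ the rank $m$ if $j\ge2$, and $m-1$ if $j=1$. By (6.1) and induction, for $j\geq2$,
$$\partial_1^i\partial^\beta(v_k)_j=\pm\,\partial_1^{k+i}\partial^\beta b_j+\cdots,\qquad\partial_1^i\partial^\beta a_k=\pm\tfrac12\,\partial_1^{k+i+1}\partial^\beta b_1+\cdots.$$
The dots are polynomials in $y$ and in derivatives of rank less than $k+i$. Since $i\le r$ and the chosen $k$ are at least $r+1$ apart, the displayed leading derivatives are distinct. The Jacobian with respect to them is thus triangular and invertible.

Each leading derivative contains $\partial_1$. By Hermite interpolation, for $N_d$ large, $y_1e^{-|z|^2}P$ can be given arbitrary leading derivatives at the two points, with all the other derivatives involved equal to zero. This remains true where $y_1=0$. The claim follows.

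Now consider three sets: the $P$ with $\rho(0)=0$; the pairs $(P,e)$ with $D\rho(0)e=0$; and the pairs $(P,z)$, $z\neq0$, with $\rho(z)=\rho(0)$. Each is the preimage, under a submersion, of an algebraic set of codimension at least $N$. Indeed, for fixed $e$ or $z$, each of the $N$ lists gives a nontrivial polynomial equation in its own jet variables. The variables $e$ and $z$ have dimension less than $N$. So the three sets project onto null sets of polynomials. $\square$

Fix such a $P$ and rename $b_P$ as $b$. The map $\rho$ has a smooth left inverse near $0$. Since $\rho$ tends to $0$ at infinity, $\rho(z)$ is close to $\rho(0)$ only if $z$ is close to $0$. So there is a ball $\mathcal B$ around $0$ such that
$$\text{every }f\in C_c^\infty(\mathcal B)\text{ equals }\theta(\rho)\text{ for some }\theta\in C_c^\infty(\mathbb R^N). \tag{6.2}$$

**6.3. Passing relations from one system to the other.** Let $\tilde b$ be an analytic system with $\tilde d\le d$ particles and the same crossing law. Let $H=\{x_1=y_1=0\}$, and define $\tilde H$ likewise.

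We first enlarge the words by allowing factors $\theta(\rho)$ with $\theta\in C_c^\infty(\mathbb R^N)$. In the second system such a factor is read as $\theta(\tilde\rho)$.

**Lemma 6.3.** *Proposition 5.1 holds for the enlarged words.*

*Proof.* We have $\int_{\tilde H}\tilde p_s\tilde\rho_l^{2k}=\int_Hp_s\rho_l^{2k}$ for all $k$. So $\tilde\rho$ is bounded on $\tilde H$. Let $U_0,\dots,U_m$ be ordinary words. Any Taylor coefficient at $0$ of $\Omega(U_0e^{i\lambda_1\cdot\rho}U_1\cdots e^{i\lambda_m\cdot\rho}U_m)$ has the form
$$\int_He^{i(\lambda_1+\dots+\lambda_m)\cdot\rho}\,Q(\lambda,\hat z)\,d\hat z,$$
where $Q$ is a polynomial in $\lambda$ with Schwartz coefficients. In both systems this is an entire function of $\lambda$, of polynomial growth for real $\lambda$. Its derivatives at $\lambda=0$ come from ordinary words, so the two entire functions coincide. It remains to integrate against $\prod_k\hat\theta_k(\lambda_k)$. $\square$

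Call a function *flat* if it vanishes to infinite order on $H$, or on $\tilde H$ in the second system. Suppose that a word $U$ acts in the two systems as multiplication by $f$ and by $\tilde f$, up to operators with flat coefficients. We then call $\tilde f$ a *counterpart* of $f$, and we have
$$f\text{ is flat}\iff\tilde f\text{ is flat}. \tag{6.3}$$
Indeed, $\Omega(U^2)$ has the Taylor series of $\int p_sf^2d\hat z$. If $f_k(z^1;\hat z)$ is the first nonzero homogeneous term of $f$ in $z^1$, this series starts with $\int p_s(0,\hat z)f_k^2\,d\hat z$, which is nonzero because $p_s>0$. So the series vanishes exactly when $f$ is flat.

Counterparts respect sums and products. They also respect the operation
$$[[L,f],f^*]=\nabla_yf\cdot\nabla_yf^*. \tag{6.4}$$

**6.4. End of the proof.** Choose $\bar x_i,\bar y_i\in C_c^\infty(\mathcal B)$ equal to $x_i,y_i$ on a smaller ball $\mathcal B'$, and $f\in C_c^\infty(\mathcal B')$ with $f(0)=1$. By (6.2) they have counterparts $\chi_i,\eta_i,\tilde f$. Since $\int_{\tilde H}\tilde p_s\tilde f^2=\int_Hp_sf^2>0$, there is a point $z_0\in\tilde H$ with $\tilde f(z_0)\neq0$. Write $\approx$ for equality of Taylor series at $z_0$.

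In the first system, the functions $f^2|\nabla_y\bar x_i|^2$, $f(\nabla_y\bar y_i\cdot\nabla_y\bar y_j-\delta_{ij})$ and $f(\bar x_1-x_1)$ vanish. By (6.3) and (6.4), $\tilde f\,\nabla_y\chi_i$ is flat and
$$\nabla_y\chi_i\approx0,\qquad\nabla_y\eta_i\cdot\nabla_y\eta_j\approx\delta_{ij},\qquad\chi_1\approx x_1 .$$
We have found $d$ orthonormal vectors in $\mathbb R^{\tilde d}$, so $\tilde d=d$.

The word $f([L,\bar x_i]-\bar y_i)$ is zero in the first system. In the second, its first order part $\tilde f\,\nabla_y\chi_i\cdot\nabla_y$ has flat coefficients. So (6.3) applies and gives
$$\eta_i\approx\tilde L\chi_i\approx y\cdot\nabla_x\chi_i .$$
Hence $\nabla_y\eta_i\approx\nabla_x\chi_i$, and $D_x\chi$ is an orthogonal matrix of formal series. The array $\partial_{x_i}\partial_{x_j}\chi\cdot\partial_{x_k}\chi$ is then symmetric in $(i,j)$ and antisymmetric in $(j,k)$, so its Taylor series is zero. Therefore $(\chi,\eta)\approx g$ for a map $g$ of the form (3.1).

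The function $\rho_l(\bar x,\bar y)$ is a constant plus a function $\theta(\rho)$, and it has the counterpart $\rho_l(\chi,\eta)$. Since $f\,(\rho_l-\rho_l(\bar x,\bar y))=0$, we get $\tilde\rho\approx\rho\circ g$. Both sides are analytic, so they agree everywhere.

Replace the second system by its image under $g$. Now $\tilde\rho=\rho$, and by (6.2) every $\varphi\in C_c^\infty(\mathcal B)$ is its own counterpart. Apply Lemma 6.3 to the words $\varphi$ and $\varphi L\bar y_i$, for all $\varphi\in C_c^\infty(\mathcal B')$ that do not depend on $z^1$ near $H$. This shows that $p_s-\tilde p_s$ and $p_sb-\tilde p_s\tilde b$ vanish to infinite order at $0$. So does $b-\tilde b$, and analyticity gives $\tilde b=b$. $\square$

## 7. ESTIMATION FROM ONE-BIT SAMPLES. NON-STATIONARY CASE.

We now observe $S_i=\mathbb 1_{\{X^1_{ih_n}>0\}}$ for $0\le i\le n$, from an arbitrary initial point. We assume that $h_n\to0$ and $T_n=nh_n\to\infty$.

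Give the systems with $d$ particles the topology of locally uniform convergence of $b$ together with $\mathbb L^1$ convergence of $p_s$. Let $\mathcal C$ be a compact subset of the disjoint union of these spaces.

Such sets are obtained, for instance, by bounding $d$, imposing $\mathcal H$ uniformly, and prescribing polynomial bounds for each derivative of $c$ and $V$ and a bound for each moment of $\mu$. Compactness then follows from Ascoli's theorem and the proof of Lemma 2.2. Fixed Cauchy bounds can be added wherever analyticity is required.

Enumerate the nonempty finite subsets $K_1,K_2,\dots$ of $\mathbb Q_+$, and put $w_m=2^{-m}/(1+\max K_m)$. Define
$$\pi_m(b)=\mathbb P_\mu(X^1_t>0\ \forall t\in K_m),\qquad\hat\pi_m=\frac1{T_n}\int_0^{T_n}\prod_{t\in K_m}S_{\lfloor(u+t)/h_n\rfloor\wedge n}\,du,$$
$$\Delta_n(b)=\sum_mw_m|\hat\pi_m-\pi_m(b)|,\qquad r_n=h_n^{1/2}+T_n^{-1/2}.$$
Fix a dense sequence in $\mathcal C$. Among its terms with $\Delta_n\le\sqrt{r_n}$, let $\hat b_n$ be the first one with the fewest particles. If there is none, take the first term. Let $\hat d_n$ and $\hat p_n$ be the size and the invariant density of $\hat b_n$.

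**Theorem 7.1.** *Let the true system $b\in\mathcal C$ have $d$ particles and satisfy $\mathcal H$. Assume that every member of $\mathcal C$ with at most $d$ particles and the same crossing law is congruent to $b$, as is the case in the settings of Theorem 3.1* (ii), (iii) *and Theorem 3.2. Then $\mathbb P_z(\hat d_n=d)\to1$ for every initial point $z$. Up to maps* (3.1), *$\hat b_n\to b$ locally uniformly and $\hat p_n\to p_s$ in $\mathbb L^1$, in probability.*

*Proof.* Assume first that $Z_0\sim\mu$. The density of $X^1_t$ is bounded, and $\mathbb E|X^1_t-X^1_u|\le C|t-u|$. So two signs at distance at most $h_n$ differ with probability $O(\sqrt{h_n})$. Replacing the samples by the continuous record therefore changes $\hat\pi_m$ in $\mathbb L^1$ by at most
$$C\,|K_m|\sqrt{h_n}+(\max K_m)/T_n .$$
We choose the enumeration so that $|K_m|\le m$. By (2.1), the average computed from the continuous record has variance at most $C(1+\max K_m)/T_n$. Thus $\mathbb E\Delta_n(b)\le Cr_n$.

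From any initial point, (2.1) provides a coupling that agrees with a stationary solution after time $\sqrt{T_n}$, with probability tending to one. The initial segment changes each $\hat\pi_m$ by $O(T_n^{-1/2})$. So $\Delta_n(b)=O_{\mathbb P}(r_n)$ in all cases.

By Girsanov's theorem and localization, each $\pi_m$ is continuous on $\mathcal C$. So is $\delta(\tilde b)=\sum_mw_m|\pi_m(\tilde b)-\pi_m(b)|$, which vanishes exactly when the crossing laws agree. With probability tending to one, some term of the dense sequence with $d$ particles is admissible, and then $\hat d_n\le d$ and $\delta(\hat b_n)\le2\sqrt{r_n}$.

Consider the members of $\mathcal C$ with at most $d$ particles that lie outside a given open neighborhood of the systems congruent to $b$. By compactness, $\delta$ is bounded below on them by a positive constant. The conclusion follows. $\square$

## 8. EXAMPLES.

**8.1. Model I: the Kramers oscillator.** Let $b=-\kappa y-\alpha x^3+\beta x$ with positive parameters. This model is simulated in Cattiaux et al. (2014a). By Theorem 3.1 (ii), no other analytic system with one particle has its crossing law. Now modify the two wells by smooth functions with compact support away from the origin. By Theorem 3.1 (iii), the passage times over the barrier determine the modification.

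**8.2. Model II: anharmonic networks.** Here identification holds under an explicit condition. For a connected graph on $\{1,\dots,d\}$, let
$$V(x)=\sum_iU_i(x_i)+\sum_{\{i,j\}\text{ edge}}W_{ij}(x_i-x_j).$$
The $U_i$ and $W_{ij}$ are polynomials, and each $W_{ij}$ has degree four. Assume either that the graph is a chain with end $1$, or that edges sharing a vertex have different leading coefficients.

**Proposition 8.1.** *Let $b=-cy-\nabla V$ satisfy $\mathcal H$, with a constant matrix $c$. Let $\tilde b=-\tilde cy-\nabla\tilde V$ be an analytic system with constant $\tilde c$, at most $d$ particles, and the same crossing law. Then $\tilde b$ is congruent to $b$.*

*Proof.* We use ordinary words only, so flat functions are zero by analyticity. If $f$ depends on $x$ alone and has a counterpart, then so does the counterpart, by (6.3) and (6.4). For two such functions, $[L,f]=y\cdot\nabla f$ and $\nabla f\cdot\nabla f^*$ have counterparts given by the same formulas.

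Suppose that $x_i$ has a counterpart, as $x_1$ does. This counterpart solves $|\nabla\tilde f|=1$ on the whole space. It is therefore affine: its gradient lines are straight, and along them its Hessian solves $\dot M=-M^2$ for all time, which forces $M=0$. Build $B_2$ from $x_i$ instead of $x_1$. For constant damping, (6.1) gives $v_2=0$ and $a_2=2\partial_{x_i}^2V+\text{const}$. So $\partial_{x_i}^2V$ has a counterpart.

After subtracting a polynomial in the coordinates already reached, we obtain $q=\sum_j\alpha_ju_j^2$. Here $j$ runs over the new neighbors of $i$, $u_j=x_j-x_i+\text{const}$, and the $\alpha_j$ are distinct and nonzero. Note that $\partial_{x_i}f=\nabla f\cdot\nabla x_i$. Put
$$\ell_1=-\tfrac12\partial_{x_i}q,\qquad\ell_{k+1}=\tfrac12\big(\nabla q\cdot\nabla\ell_k-\partial_{x_i}q\,\partial_{x_i}\ell_k\big).$$
Then $\ell_k=\sum_j\alpha_j^ku_j$. Inverting a Vandermonde matrix shows that each new $x_j$ has a counterpart.

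By connectedness, all coordinates have affine counterparts, and their gradients are orthonormal. So $\tilde d=d$, and after a congruence every polynomial is its own counterpart. Building $B_2$ in each direction shows that $\nabla^2(\tilde V-V)$ is constant. Thus $Q=\tilde b_i-b_i$ is a polynomial. The word $Q\,(Ly_i-b_i)$, in which $Q$ and $b_i$ are read as polynomials in the coordinates, maps $1$ to $0$ in the first system and to $Q^2$ in the second. By Proposition 5.1 and the proof of (6.3), $Q$ is flat, so $Q=0$. $\square$

**8.3. Model III: two harmonic oscillators.** Let $d=2$, $V=|x|^2/2$, and let $c$ be constant. Then $X^1$ is a centered Gaussian process with spectral density
$$\frac1{2\pi}\,\frac{(1-\lambda^2)^2+\lambda^2(c_{12}^2+c_{22}^2)}{\big|(1-\lambda^2)^2+i\lambda(1-\lambda^2)\operatorname{tr}c-\lambda^2\det c\big|^2}.$$
The matrices
$$\begin{pmatrix}10&5\\5&10\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}9&2\\12&11\end{pmatrix}$$
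both satisfy $\mathcal H$ and give the same spectral density. The stationary variances of $X^2$ are $1/15$ and $1/10$, so the two systems are not congruent. Even the whole path of $X^1$ does not separate them. Thus "almost every $P$" cannot be replaced by "every $P$" in Theorem 3.2.

Two questions are left open: whether Theorem 3.1 (iii) holds without analyticity near the level, and what the rate of convergence in Theorem 7.1 is.
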